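\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sking}{\textnormal{\textsf{STRONG-KING}}}
\newcommand{\eking}{\textnormal{\textsf{EXIST-KING}}}

\title{Short Proofs of the Query Lower Bounds\\ for Kings in Digraphs and Strong Kings in Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A vertex of a directed graph is a king if it reaches all vertices in at most two steps. A king $v$ of a tournament is strong if, whenever $w$ dominates $v$, the length-$2$ paths from $v$ to $w$ outnumber those from $w$ to $v$. We give short, self-contained proofs of the two main theorems of Ismaili Alaoui and Mande [FSTTCS'25].
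\begin{itemize}
    \item Deciding whether an $n$-vertex digraph has a king has randomized query complexity $\Theta(n^2)$. The reason is that the disjoint union of two complete digraphs has no king, while any edge between them creates one.
    \item Finding a strong king in an $n$-vertex tournament has randomized query complexity $\Theta(n^2)$. The reason is that, in a regular tournament, reversing the first edge of any path $u\to w\to v$ stops $v$ from being a strong king.
\end{itemize}
These two observations replace the recursive construction, the parity calculations and the case analysis in the original proofs.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{s:introduction}

A tournament records the outcome of a round-robin competition: each pair of vertices is joined by one edge, directed from the winner to the loser. There may be no vertex that beats all the others. Landau~\cite{Lan53} showed, however, that some vertex reaches all the others in at most two steps. Such a vertex is called a \emph{king}.

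In the query model, an algorithm inspects the input graph one vertex pair at a time and pays only for these inspections. Shen, Sheng, and Wu~\cite{SSW03} proved that a deterministic algorithm can find a king in an $n$-vertex tournament with $O(n^{3/2})$ queries, and that it needs $\Omega(n^{4/3})$. With randomness and error probability at most $1/3$, the complexity is $\Theta(n)$~\cite{MPS23,MPSS24}. Ismaili Alaoui and Mande~\cite{IM25} showed that two related tasks require reading a constant fraction of the input. The first concerns general digraphs, which need not have a king.

\begin{theorem}[\cite{IM25}]\label{thm:main1}
Deciding whether an $n$-vertex digraph has a king has randomized query complexity $\Theta(n^2)$.
\end{theorem}

The second concerns the \emph{strong kings} of Ho and Chang~\cite{HC03}. A king $v$ is strong if, for each $w$ that beats it, there are more length-$2$ paths from $v$ to $w$ than from $w$ to $v$. Biswas, Jayapaul, Raman, and Satti~\cite{BJRS22} had asked whether $o(n^2)$ queries suffice to find one.

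\begin{theorem}[\cite{IM25}]\label{thm:main2}
Finding a strong king in an $n$-vertex tournament has randomized query complexity $\Theta(n^2)$.
\end{theorem}

Our contribution is a simpler proof of each theorem.

The original proof of Theorem~\ref{thm:main1} recursively builds a tournament in which all vertices are kings, classifies its dominating pairs, and attaches it to a second tournament. We use two disjoint complete digraphs instead. This is the directed form of a standard hard input for connectivity (see, for example, \cite[Section~3.2]{ACK20}). Remark~\ref{rem:oriented} gives a short variant for digraphs without $2$-cycles, which the original proof also covers.

For Theorem~\ref{thm:main2} we reverse a random edge of a regular tournament. This idea is used in~\cite{IM25}, and was used before that by Mande, Paraashar, and Saurabh~\cite{MPS23} for the task of finding a vertex of maximum out-degree. The work lies in showing that every candidate answer is spoiled by about half of the reversals. In~\cite[Lemmas~3.5, 4.4 and~4.5]{IM25} this is done for one particular tournament, using its automorphisms, a parity calculation of its path counts, and six cases for the reversed edge. Our Lemma~\ref{lem:spoil} does it for every regular tournament, with no cases, by comparing two out-degrees.

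The link between strong kings and out-degrees (Lemma~\ref{lem:degree}) is known. It underlies the fact, due to Ho and Chang, that a vertex of maximum out-degree is a strong king (see the proof in~\cite[Lemma~2.4]{IM25}). Arora and Kumar~\cite[Lemmas~2.3 and~2.4]{AK26} state it explicitly and use it to show that the quantum query complexity of finding a strong king is $\Theta(n^{3/2})$. Their reduction is classical, so it offers another route to Theorem~\ref{thm:main2}. It encodes a promise problem on matrices in a tournament assembled from three regular tournaments of different sizes, with three vertices per matrix row, and then determines all the strong kings. Our proof needs no auxiliary problem, encoding or classification, but it does not give their quantum bound.

\subsection{Organization of the Paper}
Section~\ref{s:preliminaries} fixes the model and proves two standard facts. Section~\ref{s:regular} recalls regular tournaments. Section~\ref{s:lowerbounds} proves Theorems~\ref{thm:main1} and~\ref{thm:main2}, with explicit constants, as Theorems~\ref{thm:exist} and~\ref{thm:strong}. Section~\ref{s:conclusion} concludes. None of the proofs relies on a cited result.

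\section{Preliminaries}
\label{s:preliminaries}

\subsection{Basic Concepts and Notation}

We write $u\to v$ if $(u,v)$ is an edge. In that case $u$ \emph{dominates} $v$, $u$ is an \emph{in-neighbor} of $v$, and $v$ is an \emph{out-neighbor} of $u$. The out-degree of $v$ is $d^+(v)$, and $\delta(u,v)$ is the number of vertices $z$ with $u\to z\to v$. A loopless digraph is a \emph{tournament} if exactly one of $u\to v$ and $v\to u$ holds for all $u\ne v$. It is \emph{complete} if both hold for all $u \ne v$.

\begin{defi}[King, Strong King]
A vertex $v$ of a digraph is a \emph{king} if each $w\neq v$ satisfies $v\to w$ or $\delta(v,w)\ge 1$. A king $v$ of a tournament is \emph{strong} if $\delta(v,w)>\delta(w,v)$ whenever $w\to v$.
\end{defi}

\begin{lemma}\label{lem:degree}
If $w\to v$ in a tournament, then
\[
\delta(v,w)-\delta(w,v)=d^+(v)-d^+(w)+1.
\]
Hence $v$ is a strong king if and only if no vertex of larger out-degree dominates it.
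\end{lemma}

\begin{proof}
Let $c$ be the number of common out-neighbors of $v$ and $w$. Every other out-neighbor of $v$ dominates $w$, so $d^+(v)=c+\delta(v,w)$. Likewise $d^+(w)=c+\delta(w,v)+1$, where the $1$ counts $v$. Subtracting gives the identity. Thus $\delta(v,w)>\delta(w,v)$ exactly when $d^+(v)\ge d^+(w)$. If this holds for all $w\to v$, then $\delta(v,w)\ge1$ for all such $w$, so $v$ is also a king.
\end{proof}

\subsection{Computational Tasks and Query Complexity}

We use the model of~\cite{IM25}. In $\eking_n$, the input is the $n^2$-bit adjacency matrix of an $n$-vertex digraph. The output must be $1$ if there is a king and $0$ otherwise. In $\sking_n$, the input is an $n$-vertex tournament, given by $\binom n2$ bits that specify the edge directions. The output must be a strong king; one exists by Lemma~\ref{lem:degree}.

A deterministic algorithm is a decision tree $\cT$, which adaptively reads bits of an input $x$ and outputs $\cT(x)$. A randomized algorithm of cost $q$ is a distribution $\cA$ over decision trees of depth at most $q$. It has error at most $\eps$ if, on each input, its output is valid with probability at least $1-\eps$. The least cost of such an algorithm for a task $f$ is denoted by $\sR_\eps(f)$. The randomized query complexity is $\sR(f)=\sR_{1/3}(f)$, and the deterministic query complexity is $\sD(f)=\sR_0(f)$. Both of our tasks can be solved with at most $n^2$ queries by reading the entire input, so only the lower bounds need proof.

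Let $x^e$ denote $x$ with the bit in position $e$ flipped. The next lemma is the usual sensitivity argument (cf.~\cite{Nis91}).

\begin{lemma}\label{lem:flip}
Let $\cA$ have cost $q$, let $x$ be an input, and let $S$ be a nonempty set of positions. Draw $\cT$ from $\cA$ and, independently, $e$ uniformly from $S$. Then
\[
\Pr[\cT(x^e)\ne\cT(x)]\le q/|S|.
\]
\end{lemma}

\begin{proof}
Fix $\cT$. It reads at most $q$ positions on input $x$. Unless $e$ is one of them, it follows the same path on $x^e$.
\end{proof}

\section{Regular Tournaments}
\label{s:regular}

A tournament on $2m+1$ vertices is \emph{regular} if each vertex has $m$ out-neighbors, and therefore $m$ in-neighbors. We only need to know that one exists for every $m$, and the textbook example shows this.

\begin{construction}\label{con:regular}
Take the integers modulo $2m+1$ as vertices, and let each $i$ dominate $i+1,\dots,i+m$.
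\end{construction}

\section{Lower Bounds}
\label{s:lowerbounds}

Each bound comes from a single application of Lemma~\ref{lem:flip}. Throughout, $0\le\eps<1/2$.

\subsection{Kings in Directed Graphs}

\begin{theorem}\label{thm:exist}
For all $n\ge2$,
\[
\sR_\eps(\eking_n)\ge(1-2\eps)\lfloor n^2/2\rfloor .
\]
In particular, $\sR(\eking_n)=\Theta(n^2)$.
\end{theorem}

\begin{proof}
Let $G$ be the disjoint union of complete digraphs on $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ vertices. It is disconnected, so it has no king. Let $S$ be the set of the $\lfloor n^2/2\rfloor$ ordered pairs with one vertex in each part. For every $e=(a,b)\in S$, the vertex $a$ is a king of $G^e$: it dominates $b$ and the rest of its own part, and $b$ dominates the rest of the other part.

Take an algorithm of cost $q$ and error at most $\eps$, and draw $\cT$ and $e$ as in Lemma~\ref{lem:flip}. With probability at least $1-2\eps$, both $\cT(G)=0$ and $\cT(G^e)=1$. Hence $1-2\eps\le q/|S|$.
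\end{proof}

\begin{remark}\label{rem:oriented}
The $\Omega(n^2)$ bound also holds when the input is promised to have no $2$-cycles. It is enough to use the following pared-down form of the digraph in~\cite[Theorem~4.2]{IM25}. For $n\ge8$, split the vertices into a set $A$ of size $2\lfloor n/4\rfloor+1$, two vertices $h$ and $t$, and a nonempty remainder $B$. Put a regular tournament on $A$, and add the edges $a\to h$, $h\to b$ and $b\to t$ for all $a\in A$ and $b\in B$.

There is no king, since no edge enters $A$, and $t$ is at distance $3$ from $A$. By Lemma~\ref{lem:degree}, each $a\in A$ is a king of the tournament on $A$, so it reaches every vertex except $t$ in at most two steps. Adding any edge $(a,b)\in A\times B$ therefore makes $a$ a king, and it creates no $2$-cycle. The proof above, with $S=A\times B$, gives $q\ge(1-2\eps)|A||B|=(1-2\eps)(n^2/4-O(n))$.
\end{remark}

\subsection{Strong Kings in Tournaments}

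For an edge $e$ of a tournament $T$, the input $T^e$ is $T$ with $e$ reversed.

\begin{lemma}\label{lem:spoil}
Let $v$ be a vertex of a regular tournament $T$ on $2m+1$ vertices. There are at least $m^2$ edges $e$ such that $v$ is not a strong king of $T^e$.
\end{lemma}

\begin{proof}
There are $m^2$ paths $u\to w\to v$, and their first edges $e=(u,w)$ are distinct and avoid $v$. In $T^e$, the vertex $w$ has out-degree $m+1$ and still dominates $v$, which has out-degree $m$. Apply Lemma~\ref{lem:degree}.
\end{proof}

\begin{theorem}\label{thm:strong}
For all $n\ge3$, with $m=\lfloor (n-1)/2\rfloor$,
\[
\sR_\eps(\sking_n)\ge m^2-\eps\, m(2m+1).
\]
In particular, $\sR(\sking_n)\ge m(m-1)/3$, and so $\sR(\sking_n)=\Theta(n^2)$.
\end{theorem}

\begin{proof}
First let $n=2m+1$. Let $T$ be a regular tournament on $n$ vertices, and let $S$ be the set of its $m(2m+1)$ edges. Take an algorithm of cost $q$ and error at most $\eps$, and draw $\cT$ and $e$ as in Lemma~\ref{lem:flip}. The vertex $v=\cT(T)$ is independent of $e$. By Lemma~\ref{lem:spoil}, it is a wrong answer for $T^e$ with probability at least $m^2/|S|$. By Lemma~\ref{lem:flip}, $\cT$ also outputs $v$ on $T^e$, except with probability at most $q/|S|$. Hence
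\[
\eps\ \ge\ \Pr[\cT(T^e)\text{ is not a strong king of }T^e]\ \ge\ \frac{m^2-q}{m(2m+1)},
\]
which is the claimed bound.

Now let $n=2m+2$. Given a tournament on $2m+1$ vertices, add a vertex dominated by all the others. The new vertex has no outgoing edge, so it is not a king, an in-neighbor, or the middle of a length-$2$ path. The set of strong kings is therefore unchanged. The new edges are known without queries, so $\sR_\eps(\sking_{2m+2})\ge\sR_\eps(\sking_{2m+1})$.
\end{proof}

Taking $\eps=0$ in Theorems~\ref{thm:exist} and~\ref{thm:strong} gives the deterministic statements of~\cite{IM25}.

\begin{corollary}
Both $\sD(\eking_n)$ and $\sD(\sking_n)$ are $\Theta(n^2)$.
\end{corollary}

\section{Conclusion}
\label{s:conclusion}

We have reproved both theorems of~\cite{IM25}, for every fixed error probability below $1/2$. The first follows from the usual hard input for connectivity. The second follows by comparing out-degrees in an arbitrary regular tournament. The argument does not extend to finding an ordinary king in a tournament, because it bounds randomized algorithms, and these need only $O(n)$ queries for that task~\cite{MPSS24}. To our knowledge, the gap between $\Omega(n^{4/3})$ and $O(n^{3/2})$ for its deterministic complexity~\cite{SSW03} is still open.

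\begin{thebibliography}{MPSS24}

\bibitem[ACK20]{ACK20}
Sepehr Assadi, Deeparnab Chakrabarty, and Sanjeev Khanna.
\newblock Graph connectivity and single element recovery via linear and {OR} queries.
\newblock arXiv:2007.06098, 2020.

\bibitem[AK26]{AK26}
Pragya Arora and Udit Kumar.
\newblock Quantum query complexity of tournament solutions.
\newblock arXiv:2610.39702, 2026.

\bibitem[BJRS22]{BJRS22}
Arindam Biswas, Varunkumar Jayapaul, Venkatesh Raman, and Srinivasa~Rao Satti.
\newblock Finding kings in tournaments.
\newblock {\em Discrete Applied Mathematics}, 322:240--252, 2022.

\bibitem[HC03]{HC03}
Ting-Yem Ho and Jou-Ming Chang.
\newblock Sorting a sequence of strong kings in a tournament.
\newblock {\em Information Processing Letters}, 87(6):317--320, 2003.

\bibitem[IM25]{IM25}
Ziad Ismaili Alaoui and Nikhil~S. Mande.
\newblock Hardness of finding kings and strong kings.
\newblock In {\em FSTTCS 2025}, volume 360 of {\em LIPIcs}, article 36, 2025.
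\newblock Statement numbers refer to arXiv:2504.19386.

\bibitem[Lan53]{Lan53}
H.~G. Landau.
\newblock On dominance relations and the structure of animal societies: {III}. The condition for a score structure.
\newblock {\em Bulletin of Mathematical Biophysics}, 15:143--148, 1953.

\bibitem[MPS23]{MPS23}
Nikhil~S. Mande, Manaswi Paraashar, and Nitin Saurabh.
\newblock Randomized and quantum query complexities of finding a king in a tournament.
\newblock In {\em FSTTCS 2023}, volume 284 of {\em LIPIcs}, pages 30:1--30:19, 2023.

\bibitem[MPSS24]{MPSS24}
Nikhil~S. Mande, Manaswi Paraashar, Swagato Sanyal, and Nitin Saurabh.
\newblock On the communication complexity of finding a king in a tournament.
\newblock In {\em APPROX/RANDOM 2024}, volume 317 of {\em LIPIcs}, pages 64:1--64:23, 2024.

\bibitem[Nis91]{Nis91}
Noam Nisan.
\newblock {CREW PRAMs} and decision trees.
\newblock {\em SIAM Journal on Computing}, 20(6):999--1007, 1991.

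\bibitem[SSW03]{SSW03}
Jian Shen, Li~Sheng, and Jie Wu.
\newblock Searching for sorted sequences of kings in tournaments.
\newblock {\em SIAM Journal on Computing}, 32(5):1201--1209, 2003.

\end{thebibliography}

\end{document}
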